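# The Exact Worst-Case Regret of Kernel-Smoothed Learning of Linear Dose Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian (2016) showed that a general kernel can serve as the surrogate loss in outcome weighted dose finding, and proposed a doubly robust method with truncated $l_2$ loss. We determine how far this method can be improved. We consider linear rules in a fixed number $d$ of continuous covariates, with known randomization, bounded rewards and Qian's Lipschitz condition. We also impose regularity conditions on the working model, the variance and the extreme rules. For symmetric, compactly supported Lipschitz kernels that are positive at zero, and bandwidths of order $(\log n/n)^{1/3}$, we compute the asymptotic worst-case regret of the global maximizer of the criterion, including its constant. At the best such bandwidth, the truncated $l_2$ loss has $(81/80)^{1/3}$ times the minimax regret if $d\ge7$, and strictly more if $d\le6$. The truncated $l_1$ loss is asymptotically minimax if and only if $d\ge5$, and no other kernel in the class ever is. If a higher moment of the patient-level Lipschitz constant is bounded instead of its mean, the thresholds become $3$ and $2$.

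**Keywords:** Double robustness; Epanechnikov kernel; Exact minimax constant; Individualized dose rule; Radon transform

## 1. Introduction

Chen, Zeng, and Kosorok (2016) estimate an individualized dose rule (IDR) by minimizing an outcome weighted truncated $l_1$ loss. Qian (2016) identified this loss with the triangular kernel and proved that a general kernel with bandwidth $\phi$ approximates the value of every rule to within $O(\phi)$. She then developed a doubly robust method with the Epanechnikov kernel, that is, the truncated $l_2$ loss. These approximation bounds do not say what the choice of kernel costs, or whether a different method could do better.

Kallus and Zhou (2018) and Ai, Fang, and Xie (2024) proved upper bounds on the regret of kernel methods. The sharper bound, in the second article, has the form of twice the largest bias plus twice the largest stochastic error. Wang, Balakrishnan, and Singh (2018) obtained minimax rates for maximizing a noisy function. Exact constants are known for estimating a Lipschitz function in the supremum norm, where the triangular kernel is optimal (Korostelev 1993; Donoho 1994), and for estimating its maximum (Lepski 1993). We know of no earlier exact calculation of the worst-case regret of a rule selected by a kernel criterion.

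We carry out this calculation under the conditions of Section 2. The answer is the larger of two terms, because the criterion can fail in two ways. It can select an ordinary rule with a very large stochastic error. It can also select a rule lying in a narrow valley of the dose response, whose value is inflated by smoothing. Among the roughly $\phi^{-(d+1)}$ distinguishable linear rules, only $O(\phi^{-2})$ can lie in such valleys, whatever $d$ is. The second term therefore stops mattering at a critical number of covariates, which we find for both losses.

## 2. Preliminaries

We observe $n$ iid copies of $(\mathbf X,A,R)$. The covariate $\mathbf X\in[-1,1]^d$, with $d\ge1$, has density $\pi$. The dose $A\in[0,1]$ has known conditional density $p(a|\mathbf x)$. Fix constants $L,v>0$ and $B\ge v$. The densities $\pi$ and $p$ are fixed and take values in $[1/B,B]$.

Write $Q(\mathbf x,a)=E[R|\mathbf X=\mathbf x,A=a]$ and $\mathcal V(f)=E\,Q(\mathbf X,f(\mathbf X))$. The linear rules are $f_\beta(\mathbf x)=\beta_0+\sum_{k=1}^d\beta_kx_k$, with

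$$\Theta=\Big\{\beta:\ \tfrac14\le\beta_0\le\tfrac34,\ \sum_{k=1}^d|\beta_k|\le\tfrac18\Big\}.$$

Put $\mathcal V(\beta)=\mathcal V(f_\beta)$ and $\mathrm{Reg}(f)=\max_\Theta\mathcal V-\mathcal V(f)$. The norm on parameters is the $l_1$ norm, and $e=(1,0,\dots,0)$.

An *instance* consists of a distribution and a working model $\tilde Q$ for $Q$. The working model is given to the learner and may be wrong. If it was fitted on independent data, we condition on those data. Denote by $\Lambda_F(\mathbf x)$ the Lipschitz constant of $a\mapsto F(\mathbf x,a)$, and let

$$S(\mathbf x,a)=E[\{R-\tilde Q(\mathbf x,a)\}^2\,|\,\mathbf X=\mathbf x,A=a]\,/\,p(a|\mathbf x).$$

For $1\le r\le\infty$, let $\mathcal P_r$ be the class of instances satisfying the following conditions.

- **(C1)** $\|\Lambda_Q(\mathbf X)\|_{L^r}\le L$.
- **(C2)** $|R|$, $|\tilde Q|$, $|\partial_a\tilde Q|$ and $|\partial_a^2\tilde Q|$ are at most $B$.
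- **(C3)** $E\,S(\mathbf X,f_\beta(\mathbf X))\le v$ for all $\beta\in\Theta$, and $E\Lambda_S(\mathbf X)\le B$.
- **(C4)** $\mathrm{Reg}(f_\beta)\ge n^{-1/4}$ for all $\beta\in\Theta$ with $\beta_0\in\{1/4,3/4\}$.

Condition (C1) with $r=1$ is condition (3) of Qian (2016). For every $r$, it makes $\mathcal V(\beta)$ an $L$-Lipschitz function. Condition (C4) keeps good intercepts away from the ends of their range. Define

$$\rho_n=\Big\{\frac{Lv(d+1)\log n}{n}\Big\}^{1/3},\qquad \ell=\log n,\qquad j=\begin{cases}2,&r=1,\\1,&r>1.\end{cases}$$

Constants $C$ do not depend on $n$ or on the instance. Limits are taken along arbitrary sequences of instances, so they are uniform over $\mathcal P_r$. We will often use

$$P\{|f_\beta(\mathbf X)-f_{\beta'}(\mathbf X)|\le\delta\}\le C\delta/\|\beta-\beta'\|.\tag{1}$$

To see this, suppose first that the intercept accounts for at least two thirds of $\|\beta-\beta'\|$. Then $|f_\beta-f_{\beta'}|\ge\|\beta-\beta'\|/3$ everywhere. Otherwise some slope differs by at least $\|\beta-\beta'\|/(3d)$, and we integrate over that coordinate.

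All our examples are *two-point instances*. In these, $\tilde Q=0$ and $R=\pm\sigma$ with probabilities $(1\pm Q/\sigma)/2$, where $\sigma^2=v\,p(A|\mathbf X)$. If $\sup|Q|\to0$, such an instance is well defined for large $n$, has $S\equiv v$, and satisfies (C2) and (C3). To obtain (C4), we include in $Q$ the term

$$\psi(a)=-n^{-1/4}\min\{1,\,40(|a-\tfrac12|-\tfrac1{10})_+\}.$$

It vanishes on $[0.4,0.6]$ and equals $-n^{-1/4}$ at every dose given by a rule with an extreme intercept.

Finally, for small $\delta$, let $\mathcal G(\delta)\subset\Theta$ be a $\delta$-separated set of rules with all doses in $[0.43,0.47]$, whose size is of order $\delta^{-(d+1)}$.

## 3. A Lower Bound for All Methods

We first establish the benchmark, by adapting the tent-shaped alternatives of Korostelev (1993).

**Theorem 1.** *For every $r$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{\mathcal P_r}\ E\,\mathrm{Reg}(\hat f)/\rho_n\ \ge\ 1.$$

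*The infimum is over all estimated rules, which may be nonlinear and may use auxiliary randomness.*

*Proof*—Fix $\varepsilon\in(0,1)$ and put $h=(1-\varepsilon)\rho_n$. Let $f_1,\dots,f_N$ be the rules in $\mathcal G(\rho_n\ell)$, so that $\log N\sim(d+1)\ell/3$. Let $P_k$ be the two-point instance with

$$Q=H_k+\psi,\qquad H_k(\mathbf x,a)=(h-L|a-f_k(\mathbf x)|)_+,$$

and let $P_0$ have $Q=\psi$. For large $n$ and $k\ge1$, we have $P_k\in\mathcal P_r$. Under $P_k$, the rule $f_k$ is optimal among all rules and has value $h$.

The log likelihood ratio of $P_k$ to $P_0$ is a sum of $n$ terms $\log(1+RH_k/\sigma^2)$. Under $P_k$ its variance is $O(\ell)$, and its mean is asymptotic to

$$nE\frac{H_k^2}{2\sigma^2}=\frac{nh^3}{3Lv}\sim(1-\varepsilon)^3\log N.$$

By Chebyshev's inequality, the likelihood ratio exceeds $N^{1-\varepsilon}$ with $P_k$-probability $o(1)$, uniformly in $k$.

Say that a rule $f$ *hits* $k$ if $P\{|f(\mathbf X)-f_k(\mathbf X)|\le h/L\}\ge\varepsilon$. By (1), two of these events intersect with probability at most $C/\ell$. If $f$ hit $\lceil2/\varepsilon\rceil$ indices, the union of the corresponding events would have probability at least $2-o(1)$. So for large $n$ every rule hits at most $2/\varepsilon$ indices. Therefore

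$$\frac1N\sum_kP_k(\hat f\text{ hits }k)\le o(1)+N^{-\varepsilon}\sum_kP_0(\hat f\text{ hits }k)=o(1).$$

A rule that does not hit $k$ has regret at least $(1-\varepsilon)h$ under $P_k$. Letting $\varepsilon\to0$ finishes the proof. ∎

## 4. Exact Regret of the Doubly Robust Estimate

A *kernel* will mean an even Lipschitz probability density $g$ on $\mathbb R$, supported in $[-1,1]$, with $g(0)>0$. Fix $t>0$, and put $\phi=t\rho_n/L$ and $g_\phi=g(\cdot/\phi)/\phi$. Note that $1/(n\phi)$ is a constant multiple of $\phi^2/\ell$.

The empirical version of Qian's doubly robust value is

$$\hat{\mathcal V}(\beta)=\frac1n\sum_{i=1}^n\Big[\tilde Q(\mathbf X_i,f_\beta(\mathbf X_i))+\frac{R_i-\tilde Q(\mathbf X_i,A_i)}{p(A_i|\mathbf X_i)}\,g_\phi(A_i-f_\beta(\mathbf X_i))\Big].$$

Let $\hat\beta$ be any measurable global maximizer over $\Theta$. The constraint $\beta\in\Theta$ takes the place of Qian's ridge penalty.

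The regret depends on three constants of the kernel. Two are familiar: $m=\int|z|g(z)\,dz$ and $\kappa=\int g^2$. The third is

$$b=\sup\big\{(q*g)(0)-q(0):\ q\text{ is 1-Lipschitz on }\mathbb R,\ q*g\text{ attains its maximum at }0\big\}.$$

It is the depth of the deepest valley that smoothing can turn into a maximum. Clearly $0\le b\le m$.

**Theorem 2.** *For every kernel $g$, $t>0$, $d\ge1$ and $r\in[1,\infty]$,*

$$\lim_{n\to\infty}\sup_{\mathcal P_r}\frac{E\,\mathrm{Reg}(f_{\hat\beta})}{\rho_n}=\max\left\{mt+\sqrt{\frac{2\kappa}{3t}},\ \ (m+b)t+\sqrt{\frac{2\kappa}{3t}\cdot\frac{j}{d+1}}\right\}.\tag{2}$$

*If $\hat\beta$ is replaced by $\hat\beta+\phi Ue$, where $U\sim g$ is independent of the data, the upper limit is at most the first term of the maximum.*

For the triangular kernel and $t=1$, the first term equals $1$. Together with Theorem 1, this shows that the minimax regret is $\{1+o(1)\}\rho_n$ for all $d$ and $r$. Perturbing a continuous action at random is a known device; see Krishnamurthy et al. (2020).

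For the proof, write

$$\mathcal V_\phi(\beta)=\int\mathcal V(\beta+z\phi e)g(z)\,dz,\qquad Z=\hat{\mathcal V}-E\hat{\mathcal V},\qquad s_k=\rho_n\sqrt{\frac{2\kappa k}{3t(d+1)}}.$$

Then $s_k^2=\{1+o(1)\}\,2v\kappa\log(\phi^{-k})/(n\phi)$. After multiplication by $\rho_n$, the two terms in (2) are $mL\phi+s_{d+1}$ and $(m+b)L\phi+s_j$. Condition (C2) and the symmetry of $g$ give $E\hat{\mathcal V}=\mathcal V_\phi+O(\phi^2)$. Direct calculation gives

$$n\,\mathrm{cov}\{Z(\beta),Z(\beta')\}=E\!\int S(\mathbf X,a)\,g_\phi(a-f_\beta(\mathbf X))\,g_\phi(a-f_{\beta'}(\mathbf X))\,da+O(1).\tag{3}$$

We need three lemmas. The first shows that few linear rules have a bias as large as Qian's $O(\phi)$ bound allows. The value of a linear rule is an integral over a hyperplane, and the lemma rests on the classical smoothing property of the Radon transform (see, e.g., Falconer 1980).

**Lemma 1.** *For each $\varepsilon>0$, the set $\mathcal B_\varepsilon=\{\beta\in\Theta:|\mathcal V_\phi(\beta)-\mathcal V(\beta)|>\varepsilon\phi\}$ can be covered by $C_\varepsilon\phi^{-j}$ balls of radius $\phi$.*

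*Proof*—Consider first the patients with $\Lambda_Q>M$. Their contribution to the bias is at most

- $2BL/M$ if $r=1$, because $|Q|\le B$;
- $\phi L^rM^{1-r}$ if $1<r<\infty$;
- zero if $r=\infty$ and $M\ge L$.

In each case, some $M=C_\varepsilon\phi^{1-j}$ makes the contribution at most $\varepsilon\phi/4$.

Let $F=\pi\,1\{\Lambda_Q\le M\}\,\partial_aQ$, extended by zero outside $[-1,1]^d\times[0,1]$. Then $\iint F^2\le BLM$. The remaining patients contribute $\iint F\zeta_\beta$ to the bias, where

$$\zeta(z)=\mathrm{sign}(z)\int_{|z|}^\infty g,\qquad \zeta_\beta(\mathbf x,a)=\zeta\big(\{a-f_\beta(\mathbf x)\}/\phi\big).$$

There is a real Schwartz function $\tilde\zeta$ whose Fourier transform vanishes near zero and for which $\int|\zeta-\tilde\zeta|\le\varepsilon/(4L)$. To construct it, mollify $\zeta$. Then subtract the convolution of the result with a wide, mass-preserving dilate of a Schwartz function whose transform is $1$ near zero. The subtracted term is small in $L^1$ because $\int\zeta=0$.

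Since $E\Lambda_Q\le L$, replacing $\zeta$ by $\tilde\zeta$ changes $\iint F\zeta_\beta$ by at most $\varepsilon\phi/4$. Hence $|\iint F\tilde\zeta_\beta|\ge\varepsilon\phi/2$ on $\mathcal B_\varepsilon$.

Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]^d$, and supported in $[-2,2]^d$. Write $\beta-\beta'=(\Delta_0,\Delta)$, and let $\gamma$ be the autocorrelation of $\tilde\zeta$. The inner product of $\tilde\zeta_\beta$ and $\tilde\zeta_{\beta'}$ in $L^2(\chi\,d\mathbf x\,da)$ is

$$\Gamma_{\beta\beta'}=\phi\int\chi(\mathbf x)\,\gamma\big((\Delta_0+\Delta^\top\mathbf x)/\phi\big)\,d\mathbf x.$$

We claim that $|\Gamma_{\beta\beta'}|\le C_\varepsilon\phi(1+\|\beta-\beta'\|/\phi)^{-(d+2)}$. If $|\Delta_0|\ge4\|\Delta\|$, this follows from the decay of $\gamma$. Otherwise $\|\Delta\|\ge\|\beta-\beta'\|/5$, and Fourier inversion gives

$$|\Gamma_{\beta\beta'}|\le C\phi\int|\hat\gamma(\omega)|\,|\hat\chi(\omega\Delta/\phi)|\,d\omega.$$

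The claim follows because $\hat\gamma$ vanishes near zero and $\hat\chi$ decays rapidly.

Take a maximal $\phi$-separated subset of $\mathcal B_\varepsilon$, of size $N$. Its Gram matrix has absolute row sums at most $C_\varepsilon\phi$, so its operator norm is at most $C_\varepsilon\phi$. Thus $N\varepsilon^2\phi^2/4\le C_\varepsilon\phi\iint F^2$, which gives $N\le C_\varepsilon\phi^{-j}$. ∎

The second lemma uses Lindeberg replacement with a smooth maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov, and Kato (2013).

**Lemma 2.** *Let $(\xi_i)_{i\le n}$ and $(\xi_i')_{i\le n}$ each be iid centered vectors in $\mathbb R^N$, with $N\le n^C$. Suppose all coordinates are bounded by $C/(n\phi)$ and have variance at most $C/(n^2\phi)$. Suppose the covariance matrices of the two sums differ by $o(1/(n\phi))$, uniformly over entries. Then, for any deterministic $\mu\in\mathbb R^N$,*

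$$\max_k\Big(\mu_k+\sum_i\xi_{ik}\Big)-\max_k\Big(\mu_k+\sum_i\xi'_{ik}\Big)=o_P(\phi).$$

*Proof*—Apply the one-sided Efron–Stein inequality, evaluating each resampled maximum at the original maximizing index. The variance of the first maximum is then at most $E\max_k\sum_i\xi_{ik}^2+C/(n\phi)$. By Bernstein's inequality this is $O(1/(n\phi))=o(\phi^2)$. The same holds for the second maximum, so it suffices to compare expectations. For that purpose we may take the two samples to be independent.

Fix $K$, put $\lambda=K\ell/\phi$, and let $W(y)=\lambda^{-1}\log\sum_k\exp\{\lambda(\mu_k+y_k)\}$. This function is within $C\phi/K$ of the maximum. Its partial derivatives $w_k$ form a probability vector. The absolute entries of its Hessian sum to at most $2\lambda$, and its third derivative in direction $\xi$ is bounded by $8\lambda^2\sum_kw_k|\xi_k|^3$. Since $\lambda/(n\phi)\to0$, moving along one summand changes each $w_k$ by at most a factor of $2$.

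Replace $\xi_i$ by $\xi_i'$ one at a time, expanding $W$ about the sum of the other terms. The first-order terms have mean zero. The second-order terms differ in total by $\lambda\cdot o(1/(n\phi))=o(\phi)$. The remainders total $O(\lambda^2/(n\phi)^2)=O(K^2\phi^2)$. Let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 3.** *We have $E\sup_\Theta Z^2=O(\phi^2)$. The following also hold for nonempty deterministic sets $T\subset\Theta$.*

*(a) If $T$ is covered by $\phi^{-k}\ell^C$ balls of radius $\phi$, where $k\ge0$, then $\sup_TZ\le s_k+o_P(\phi)$.*

*(b) If $S\to v$ uniformly and $T$ contains at least $\phi^{-k}\ell^{-C}$ points that are $\phi\ell$-separated, where $k>0$, then $\sup_TZ\ge s_k-o_P(\phi)$.*

*(c) If $z$ is fixed and $T+z\phi e\subset\Theta$, then*

$$\sup_{\beta\in T}\{\mathcal V_\phi(\beta)+Z(\beta+z\phi e)\}=\sup_{\beta\in T}\{\mathcal V_\phi(\beta)+Z(\beta)\}+o_P(\phi).$$

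*Proof*—The process $Z$ is $C\phi^{-2}$-Lipschitz, so every supremum may be restricted to an $n^{-2}$-net, which has polynomial size. The summands of $Z$ are bounded by $C/(n\phi)$. By (3) and (C3), $\mathrm{var}\,Z(\beta)\le\{v\kappa+o(1)\}/(n\phi)$. Bernstein's inequality gives

$$P\{|Z(\beta)|>y\}\le2\exp\Big[-\frac{n\phi y^2}{2\{v\kappa+o(1)+Cy\}}\Big].\tag{4}$$

A union bound and integration give the moment bound.

(a) Increments of $Z$ over distances at most $2\phi/\ell$ have variance at most $C/(n\phi\ell^2)$. By Bernstein's inequality over all such pairs in the net, they are uniformly $O_P(\phi/\ell)$. It therefore suffices to consider a $(\phi/\ell)$-net of $T$, which can be taken of size at most $\phi^{-k}\ell^{C'}$. Apply (4) with $y=s_k+\varepsilon\phi$ and a union bound.

(b) Keep $N=\lceil\phi^{-k}\ell^{-C}\rceil$ separated points. By (1) and (3), the covariance matrix of $Z$ at these points differs entrywise from $v\kappa I/(n\phi)$ by $o(1/(n\phi))$. By Lemma 2 we may replace the coordinates by independent sums of $n$ random signs, scaled to have variance $v\kappa/(n\phi)$. A standardized sum of signs exceeds $y$ with probability $\exp[-\{1+o(1)\}y^2/2]$ when $y$ is of order $\sqrt\ell$. The maximum of the $N$ scaled sums is therefore $s_k+o_P(\phi)$.

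(c) Shifting both rules in (3) by $z\phi e$ amounts to replacing $S(\mathbf X,a)$ by $S(\mathbf X,a+z\phi)$. By (C3), this changes the covariance by $O(1/n)$. Apply Lemma 2 with $\mu=\mathcal V_\phi$. ∎

*Proof of Theorem 2*—We prove the upper bound and then construct an example for each term.

**Upper bound.** Let $\beta^*$ maximize $\mathcal V$ on $\Theta$. Since $\hat{\mathcal V}(\hat\beta)\ge\hat{\mathcal V}(\beta^*)$ and $|\mathcal V_\phi-\mathcal V|\le mL\phi$,

$$\mathcal V(\beta^*)-\mathcal V_\phi(\hat\beta)\le mL\phi+Z(\hat\beta)-Z(\beta^*)+O(\phi^2).\tag{5}$$

The left side is the conditional expected regret of $\hat\beta+\phi Ue$. Lemma 3 gives $E\sup_\Theta Z\le s_{d+1}+o(\phi)$, which proves the last assertion of the theorem.

Inequality (5) also shows that $\mathrm{Reg}(f_{\hat\beta})/\phi$ has bounded second moment. Bounds in probability will therefore suffice. We next show that

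$$\mathcal V_\phi(\hat\beta)-\mathcal V(\hat\beta)\le bL\phi+o_P(\phi).\tag{6}$$

Fix a positive integer $K$. Let $\Theta^\circ$ consist of the rules in $\Theta$ whose intercept is at least $K\phi$ from both endpoints. By (C4), all other rules in $\Theta$ have regret at least $n^{-1/4}-LK\phi$. Hence $\hat\beta\in\Theta^\circ$ with probability tending to one.

For each multiple $z$ of $1/K$ in $[-K,K]$, put

$$T_z=\{\beta\in\Theta^\circ:\mathcal V_\phi(\beta+z\phi e)>\mathcal V_\phi(\beta)+L\phi/K\}.$$

If $T_z$ is nonempty, Lemma 3(c) gives

$$\sup_{T_z+z\phi e}\hat{\mathcal V}\ \ge\ \sup_{T_z}\hat{\mathcal V}+L\phi/K-o_P(\phi).$$

So, with probability tending to one, $\hat\beta$ lies in $\Theta^\circ$ and in none of the sets $T_z$. On this event the 1-Lipschitz function $q(z)=\{\mathcal V(\hat\beta+z\phi e)-\mathcal V(\hat\beta)\}/(L\phi)$, defined for $|z|\le K+1$, satisfies

$$q(0)=0,\qquad (q*g)(z)\le(q*g)(0)+2/K\quad\text{for }|z|\le K.$$

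Let $b_K$ be the supremum of $(q*g)(0)$ over 1-Lipschitz functions with these properties. By the Arzelà–Ascoli theorem, near-maximizers have a locally uniform subsequential limit as $K\to\infty$. The limit is admissible in the definition of $b$, so $\limsup_K b_K\le b$. This proves (6).

By Chebyshev's inequality, $Z(\beta^*)=o_P(\phi)$. If $\hat\beta\notin\mathcal B_\varepsilon$, then (5) and Lemma 3(a) bound the regret by $mL\phi+s_{d+1}+\varepsilon\phi+o_P(\phi)$. If $\hat\beta\in\mathcal B_\varepsilon$, then Lemmas 1 and 3(a) give $Z(\hat\beta)\le s_j+o_P(\phi)$. In that case (5) and (6) bound the regret by $(m+b)L\phi+s_j+o_P(\phi)$. Letting $\varepsilon\to0$ gives the upper bound.

**Common form of the examples.** Fix a small $\varepsilon>0$. Put $a^\dagger=0.55$, $\beta^\dagger=a^\dagger e$ and $H=s_{d+1}+3L\phi$. We use two-point instances with

$$Q(\mathbf x,a)=(1-\ell^{-1/2})\,w(\mathbf x)u(a)+(s-\varepsilon\phi)\Big(1-\frac{|a-a^\dagger|}{\phi\ell}\Big)_++\psi(a).\tag{7}$$

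The level $s$ will be $s_{d+1}$ or $s_j$. The weight $w\ge0$ will satisfy $Ew=\|w\|_{L^r}=1$ and $w\le C/(\phi\ell)$. We write $P_w$ and $E_w$ for the covariate law weighted by $w$.

The function $u$ is the pointwise maximum of the floor $-H$, the peak $mL\phi-L|a-a^\dagger|$, and some decoys specified below. The peak and the decoys are $L$-Lipschitz, and their convolutions with $g_\phi$ are nonpositive. They rise above the floor on sets more than $2\phi$ apart.

It follows that $u=O(\phi)$, $\sup|Q|\to0$ and $\Lambda_Q\le(1-\ell^{-1/2})Lw+O(1/\ell)$. The instance is therefore in $\mathcal P_r$ for large $n$.

Let $\bar u=u*g_\phi$. If $u$ touches the floor in $[a-\phi,a+\phi]$, then $\bar u(a)\le-L\phi$. Otherwise $u$ agrees on that window with the peak or with a single decoy. Thus $\bar u\le0$ everywhere.

Let $\mathcal N=\{\beta:\|\beta-\beta^\dagger\|\le\phi\ell^2\}$. Direct evaluation and Lemma 3(a) with $k=0$ give

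$$\mathcal V(\beta^\dagger)= mL\phi+s-\varepsilon\phi-o(\phi),\qquad \sup_{\mathcal N}\hat{\mathcal V}\le s-\varepsilon\phi+o_P(\phi).\tag{8}$$

Outside $\mathcal N$, inequality (1) shows that the middle term of (7) contributes $O(\phi/\ell)$ to $\mathcal V$ and to $\mathcal V_\phi$. Hence, uniformly outside $\mathcal N$,

$$\mathcal V(\beta)\le E_wu(f_\beta(\mathbf X))+o(\phi),\qquad \mathcal V_\phi(\beta)\le E_w\bar u(f_\beta(\mathbf X))+o(\phi).\tag{9}$$

**Example 1: a plateau.** Take $w\equiv1$, $s=s_{d+1}$, and the single decoy $-L\,\mathrm{dist}(a,[0.42,0.48])$. The rules in $\mathcal G(\phi\ell)$ have $\mathcal V_\phi=0$. By Lemma 3(b), $\max\hat{\mathcal V}\ge s-o_P(\phi)$. By (8), $\hat\beta\notin\mathcal N$ with probability tending to one.

The function $u$ is positive only within $\phi$ of $a^\dagger$. So (1) and (9) give $\mathcal V(\hat\beta)\le o_P(\phi)$. The regret is at least $mL\phi+s_{d+1}-\varepsilon\phi-o_P(\phi)$.

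**Example 2: many valleys.** Choose a 1-Lipschitz function $q$ such that

$$(q*g)(0)=0,\quad (q*g)(z)<0\ \text{ for }z\ne0,\quad q(0)\le-b+\varepsilon,\quad \lim_{|z|\to\infty}q(z)=-\infty.$$

To obtain one, take a near-maximizer $q_0$ in the definition of $b$, form $(1-\delta)q_0(z)-\delta|z|$ with $\delta$ small, and subtract a constant. This works because $|\cdot|*g$ is even and has second derivative $2g$, with $g(0)>0$.

Take $s=s_j$. The decoys are $L\phi\,q((a-a_i)/\phi)$, where the centers $a_i$ form a grid of spacing $\phi\ell$ in $[0.42,0.48]$. Then $\bar u(a_i)=0$. The weight, and a subvector $\beta_\circ$ of the slopes, are chosen as follows.

- If $j=1$, let $w\equiv1$ and $\beta_\circ=(\beta_1,\dots,\beta_d)$.
- If $j=2$, let $w$ be proportional to $1\{|x_1|\le\phi\ell\}$ and $\beta_\circ=(\beta_2,\dots,\beta_d)$. An empty vector has norm zero.

Consider the rules $a_i+\beta_1x_1$. If $j=1$, take $\beta_1=0$. If $j=2$, let $\beta_1$ range over the multiples of $\phi\ell$ in $[0,\ell^{-2}]$. There are at least $\phi^{-j}\ell^{-C}$ such rules, and they are $\phi\ell$-separated. On the support of $w$ their doses are within $\phi/\ell$ of $a_i$, so $\mathcal V_\phi=o(\phi)$ for all of them. Lemma 3(b) gives

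$$\max_\Theta\hat{\mathcal V}\ge s_j-o_P(\phi).\tag{10}$$

By (8), this excludes $\hat\beta\in\mathcal N$. We divide the other rules into three groups.

First, suppose $\|\beta_\circ\|\ge\phi\ell$. Under $P_w$, the dose $f_\beta(\mathbf X)$ has density at most $C/\|\beta_\circ\|$ and ranges over an interval of length at most $3\|\beta_\circ\|$. The set $\{\bar u>-H\}$ is contained in intervals of length $O(\phi)$ whose centers are at least $\phi\ell$ apart. The dose therefore falls in this set with probability $O(1/\ell)$. By (9) and Lemma 3(a), $\hat{\mathcal V}\le-H+s_{d+1}+o_P(\phi)$ on this group.

Second, suppose $\|\beta_\circ\|<\phi\ell$ and $|\beta_0-a^\dagger|\le3\phi\ell$. This group is covered by $\phi^{-(j-1)}\ell^C$ balls of radius $\phi$. On it, $\hat{\mathcal V}\le s_{j-1}+o_P(\phi)$.

By (10), with probability tending to one $\hat\beta$ lies in the third group, where $\|\beta_\circ\|<\phi\ell$ and $|\beta_0-a^\dagger|>3\phi\ell$. This group is covered by $\phi^{-j}\ell^C$ balls. Lemma 3(a), (9) and (10) now force

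$$E_w\bar u(f_{\hat\beta}(\mathbf X))\ge-o_P(\phi),$$

where the expectation is over a new patient.

On the support of $w$, the doses of such a rule stay at least $\phi\ell$ from $a^\dagger$. For each $\delta>0$ there is $c_\delta>0$ such that $\bar u\le-c_\delta\phi$ at all such doses farther than $\delta\phi$ from every $a_i$. Since $\bar u\le0$, the selected dose lies within $\delta\phi$ of a center with $P_w$-probability $1-o_P(1)$. As $\delta$ is arbitrary, (9) gives $\mathcal V(\hat\beta)\le L\phi\,q(0)+o_P(\phi)$. By (8), the regret is at least

$$(m+b)L\phi+s_j-(1+L)\varepsilon\phi-o_P(\phi).$$

The regret of $f_{\hat\beta}$ is nonnegative, so the bounds from both examples also hold in expectation. Letting $\varepsilon\to0$ proves (2). ∎

## 5. Truncated $l_1$ and $l_2$ Losses

Let $\mathcal C(g)$ be the minimum of (2) over $t>0$. It is the limiting ratio of the tuned method's worst-case regret to the minimax regret. The truncated $l_1$ and $l_2$ losses correspond to $g_T(z)=(1-|z|)_+$ and $g_E(z)=\frac34(1-z^2)_+$.

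**Theorem 3.** *Suppose $r=1$.*

*(i) $\mathcal C(g)=1$ if and only if $g$ is a rescaling of $g_T$ and $d\ge5$.*

*(ii) $\mathcal C(g_E)=(81/80)^{1/3}$ if $d\ge7$, and $\mathcal C(g_E)>(81/80)^{1/3}$ otherwise.*

*For every $r>1$, the same statements hold with thresholds $d\ge2$ and $d\ge3$, respectively.*

*Proof*—The first term of (2) has the unique minimizer $t_g=\{\kappa/(6m^2)\}^{1/3}$. At this point its square root equals $2mt_g$, and the term itself equals $(9m\kappa/2)^{1/3}$. Hence $\mathcal C(g)\ge(9m\kappa/2)^{1/3}$, with equality if and only if

$$b\le2m\Big(1-\sqrt{j/(d+1)}\Big).\tag{11}$$

The Cauchy–Schwarz inequality gives

$$2m\le\int g(z)(3m-|z|)_+\,dz\le(18\kappa m^3)^{1/2}.$$

Thus $9m\kappa/2\ge1$, with equality only for triangular kernels. Rescaling $g$ is equivalent to changing $t$, so it remains to check (11) for $g_T$ and $g_E$. We use the functions $q_\tau(z)=\min(|z|,2\tau-|z|)$, which satisfy

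$$(q_\tau*g)''(z)=2\{g(z)-g(z-\tau)-g(z+\tau)\}.\tag{12}$$

For $g_T$ we have $m=1/3$ and $\kappa=2/3$. We claim that $b=1/4$. Let $q$ be admissible, with $q(0)=0$. Then $q(1)+q(-1)=(q*g_T)''(0)\le0$. The even part of $q$ is therefore at most $\min(z,1-z)$ on $[0,1]$, and

$$(q*g_T)(0)\le2\int_0^1\min(z,1-z)(1-z)\,dz=\tfrac14.$$

Equality holds for $q_{1/2}$, which is admissible because (12) shows that $q_{1/2}*g_T$ is even and concave. Condition (11) becomes $d+1\ge64j/25$. This proves (i).

For $g_E$ we have $m=3/8$ and $\kappa=3/5$, so $9m\kappa/2=81/80$. Since $b\le m$, condition (11) holds when $d+1\ge4j$. When $d+1<4j$, its right side is at most $\frac34(1-\sqrt{2/7})<0.3492$. Take $\tau=0.698$. Then

$$(q_\tau*g_E)(0)=2\tau-\tfrac32\tau^2+\tfrac14\tau^4-\tfrac38>0.3495.$$

So (ii) follows once we show that $q_\tau$ is admissible.

Put $G(z)=(q_\tau*g_E)(z)-(q_\tau*g_E)(0)$ and $y=(z-0.302)_+$. Integrating (12) gives

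$$8G(z)=z^4-6(1-2\tau^2)z^2-4y^3-y^4\qquad(0\le z\le1),$$

where $6(1-2\tau^2)>0.153$. Thus $G\le0$ on $[0,0.39]$.

On $[0.39,1]$, consider $h(z)=4y^3+0.15z^2-z^4$, which satisfies $8G\le-h$ and $h'''\ge0$. At $z=0.39$ we have $h>0.002$, $h'>-0.03$ and $h''>0.5$. Therefore

$$h(0.39+x)\ge0.002-0.03x+0.25x^2>0.$$

Finally, $G'(1)<0$, and $G''\le0$ on $[1,\infty)$ by (12). Since $G$ is even, $G\le0$ everywhere. ∎

**Remarks**

1. The factor $(81/80)^{1/3}$ is about $1.004$. For $d\ge7$, no method improves the limiting worst-case regret of the tuned $l_2$ criterion by more than $0.42\%$. The best bandwidth is $\phi=(32/45)^{1/3}\rho_n/L$.

2. The effect of valleys decreases quickly with $d$. For $r=1$, formula (2) gives $\mathcal C(g_T)=(7/4)^{1/3}\approx1.21$ at $d=1$, about $1.05$ at $d=2$, and less than $1.01$ at $d=3$ and $4$.

To obtain nonnegative weights for her algorithm, Qian adds a constant $c$ to every residual $R_i-\tilde Q(\mathbf X_i,A_i)$. With $p$ known, this leaves the population maximizer unchanged. It does affect the regret.

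**Theorem 4.** *Suppose $p\equiv1$. Let $\hat\beta_c$ maximize the criterion over $\Theta$ after a fixed constant $c$ is added to each residual. For every kernel, $t$, $d$ and $r$,*

$$\liminf_{n\to\infty}\sup_{\mathcal P_r}\frac{E\,\mathrm{Reg}(f_{\hat\beta_c})}{\rho_n}\ge\Big\{\frac{9m\kappa}{2}\Big(1+\frac{c^2}{v}\Big)\Big\}^{1/3}.$$

*Proof*—In a two-point instance with $\sup|Q|\to0$, the shifted criterion has mean $\mathcal V_\phi+c$. Its covariance is given by (3), with $S$ replaced by $v+2cQ+c^2=v+c^2+o(1)$. The proofs of Lemma 3(a) and (b) therefore apply, with each $s_k$ multiplied by $(1+c^2/v)^{1/2}$. Example 1 with this larger level $s$ gives the lower bound $mt+\{2\kappa(1+c^2/v)/(3t)\}^{1/2}$. Its minimum over $t$ is the stated constant. ∎

In this example the residuals are $\pm\sqrt v$, so nonnegative weights require $c\ge\sqrt v$. Any such fixed shift raises the worst-case regret to at least $2^{1/3}\approx1.26$ times the minimax regret.

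## 6. Discussion

In the model of Section 2 with seven or more covariates, replacing the truncated $l_1$ loss by the truncated $l_2$ loss has a very small statistical cost, and no other method can gain more than that amount. Shifting the residuals costs much more. With four or fewer covariates and only Qian's mean Lipschitz condition, no kernel considered here gives a minimax maximizer. A random perturbation of the fitted intercept restores minimaxity for the triangular kernel.

These results are first-order limits with $d$ fixed, and the error terms vanish only logarithmically. They concern the global maximizer, which the difference-of-convex algorithm need not find. They also treat $p$ as known and use a bandwidth that depends on $L$ and $v$. We leave open whether the same constants can be reached with an estimated dose density and a data-driven bandwidth.
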